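\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[top=2cm,bottom=2cm,left=2.6cm,right=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Avg}{\operatorname{Avg}}

\begin{document}
\begin{frontmatter}

\title{{\bf Dual Decomposition With Linear Memory Over Time-Varying Directed Graphs: Rate $\widetilde O(1/t)$ Always and $\widetilde O(1/t^2)$ for Almost Every Demand}}
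\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies convex optimization with $p$ coupling equality constraints over a time-varying directed network. In each round, an agent may minimize its local Lagrangian once and broadcast $O(p)$ numbers. It stores $O(p)$ numbers and a few local decision vectors. With these resources, the push-sum dual subgradient method of Gu, Wu, Li and Guo has objective error and constraint violation $\widetilde O(1/\sqrt t)$. A randomized dual momentum method is proposed that uses the same resources. Under convexity and Slater's condition, its objective error is almost surely $\widetilde O(\sqrt p/t)$, and its constraint violation is $\widetilde O(t^{-r})$ for any prescribed $r$. For almost every right-hand side of the constraints, the same method has objective error $\widetilde O(p/t^2)$. Neither smoothness nor strong convexity is assumed. The powers of $p$ cannot be lowered by any method that averages local minimizers. The analysis rests on an entropy inequality that controls undamped momentum on a nonsmooth dual function.
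\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Power dispatch, network utility maximization and distributed control all lead to problems in which agents with private costs share several resources. Dual decomposition treats such problems through prices. Each agent only computes its best response to a price vector, and the network adjusts the prices until the resources balance. Falsone et al.\ \cite{falsone} analyzed a scheme of this kind with doubly stochastic weights.

Over unbalanced directed graphs, the push-sum protocol \cite{kempe} replaces such weights. Nedi\'c and Olshevsky \cite{nedic} combined it with subgradient steps. Gu, Wu, Li and Guo \cite{gu} applied this combination to the dual of a problem with $p$ coupling equalities. Their main results bound the objective error after $t$ rounds by $O(\ln t/\sqrt t)$ and the constraint violation by $O(\sqrt{\ln t/t})$. Lin and Liu \cite{lin} later removed the logarithm from the rate of subgradient-push.

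Faster methods use stronger assumptions or stronger local operations. For strongly convex costs, the rates $O(\ln t/t)$ and $O(1/t)$ were obtained in \cite{gu2} and \cite{kim}, and smoothness in addition gives geometric convergence \cite{nos}. For convex costs, Aybat and Yazdandoost Hamedani \cite{aybat} obtained error $O(1/K)$ in $O(K\ln K)$ rounds by using proximal maps, which a best-response solver does not provide. For nonsmooth consensus problems, Kovalev et al.\ \cite{kovalev} reach accuracy $\eps$ in $O(1/\eps)$ rounds, but still compute $O(1/\eps^2)$ subgradients.

Cutting-plane methods depend only logarithmically on $1/\eps$ and have distributed versions \cite{vempala,ghadiri}, but they store on the order of $p^2$ numbers or more. Woodworth and Srebro \cite{woodworth} asked what can be achieved with less memory. Linear memory cannot match cutting planes \cite{marsden}. The linear-memory method of \cite{bzj} improves on the subgradient method when $\eps\le p^{-\Omega(p)}$. For feasibility problems with a general separation oracle, the order $1/\eps^2$ is essentially unavoidable with linear memory over a wide range of accuracies \cite{blanchard}.

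In this paper, we show that dual decomposition can be made polynomially faster with no stronger local operation and no larger order of memory. The contributions are as follows.

i) A faster rate for every problem covered by \cite{gu}. The objective error is $\widetilde O(\sqrt p/t)$ and the constraint violation is $\widetilde O(t^{-r})$, where $r$ is chosen by the user. To our knowledge, even for a single agent, no earlier linear-memory method needs only $\mathrm{poly}(p)\,\eps^{-a}$ best responses with $a<2$.

ii) Adaptation to the demand. The objective error is bounded by the second difference of the optimal value function at scale $\widetilde O(\sqrt p/t)$. It is therefore $\widetilde O(p/t^2)$ for almost every demand, for arbitrary convex costs. This rate and our bound on the violation are also of smaller order in $t$ than the proximal bounds of \cite{aybat}.

Section \ref{sec2} describes the problem and the assumptions. Section \ref{sec3} gives the algorithm and the main results, which are proved in Section \ref{sec4}. Section \ref{sec5} treats economic dispatch, and Section \ref{sec6} concludes.

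Notation: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell_1$ norm, $a_+=\max\{a,0\}$, and $\mathbf 1$ is the all-ones vector. The standard normal density on $\R$ is $\gamma$. The symbol $\widetilde O$ hides powers of $\ln t$. As in \cite{gu}, computations with real numbers are exact. Memory and messages are counted in real numbers.

\section{Distributed optimization with coupling equality constraints}\label{sec2}

\subsection{Problem statement and dual decomposition}

A network of $m$ agents is to solve
\begin{equation}\label{P}
\min_{\bx_i\in\bX_i}\ F(\bx):=\sum_{i=1}^m f_i(\bx_i)\qquad\text{s.t.}\qquad\sum_{i=1}^m(A_i\bx_i-\bb_i)=0 .
\end{equation}
The data $f_i$, $\bX_i\subseteq\R^{n_i}$, $A_i\in\R^{p\times n_i}$ and $\bb_i\in\R^p$ are private to agent $i$. We write $\bX=\prod_i\bX_i$, denote the optimal value by $F^*$, and call $\bb=\sum_i\bb_i$ the \emph{demand}. Let
$$L_i(\bx_i,\lambda)=f_i(\bx_i)+\lambda^\top(A_i\bx_i-\bb_i),\qquad \phi_i(\lambda)=\min_{\bx_i\in\bX_i}L_i(\bx_i,\lambda),$$
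and let $\bx_i(\lambda)$ be any minimizer. It is convenient to work with the averages
$$f=\frac Fm,\qquad f^*=\frac{F^*}m,\qquad \by(\bx)=\frac1m\sum_i(A_i\bx_i-\bb_i),\qquad\varphi=\frac1m\sum_i\phi_i .$$
The function $\varphi$ is concave, and $\nabla\varphi(\lambda)=\by(\bx(\lambda))$ wherever it is differentiable. The dual gap and the Lagrangian excess,
$$\Delta(\lambda)=f^*-\varphi(\lambda),\qquad Q(\bx,\lambda)=f(\bx)+\lambda^\top\by(\bx)-\varphi(\lambda),$$
are nonnegative for $\bx\in\bX$.

Let $\Y$ be the linear span of $\by(\bX)$. The value function and its second difference are
\begin{equation}\label{M}
\begin{aligned}
V(\bu)&=\inf\{f(\bx):\bx\in\bX,\ \by(\bx)=\bu\},\\
M(s)&=\sup_{\bu\in\Y,\ \|\bu\|\le s}\{V(\bu)+V(-\bu)-2V(0)\}.
\end{aligned}
\end{equation}
They appear only in the analysis.

\subsection{Assumptions}

The following three assumptions are those of \cite{gu}.

\begin{assumption}\label{A1}
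Every $f_i:\R^{n_i}\to\R$ is convex, and every $\bX_i$ is a nonempty compact convex set.
\end{assumption}

We suppose that agent $i$ has a bound $G_i\ge1$ for $\|A_i\bx_i-\bb_i\|$ on its own set $\bX_i$; Remark 2 explains how to do without it. Put $G=\max_iG_i$, and let $H\ge G$ bound every $|f_i|$ on $\bX_i$.

\begin{assumption}\label{A2}
Some point in the relative interior of $\bX$ satisfies the coupling constraints.
\end{assumption}

It follows that there is a multiplier $\lambda^*$ with $\Delta(\lambda^*)=0$. Also, $0$ lies in the relative interior of $\by(\bX)$. Hence, for some $\varrho\in(0,G]$, we have $|V|\le H$ on the ball of radius $\varrho$ in $\Y$. The expression under the supremum in (\ref{M}) is convex in $\bu$ and vanishes at $0$, so
\begin{equation}\label{lip}
0\le M(s)\le 4Hs/\varrho\qquad(0\le s\le\varrho).
\end{equation}

Communication in round $t$ follows a directed graph $\mathcal G[t]$ with all self-loops. Let $d_j[t]$ be the out-degree of $j$. Set $(D[t])_{ij}=1/d_j[t]$ if $(j,i)$ is an edge, and $(D[t])_{ij}=0$ otherwise.

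\begin{assumption}\label{A3}
Each agent knows its current out-degree. For some integer $B\ge1$, the union of $\mathcal G[lB],\dots,\mathcal G[(l+1)B-1]$ is strongly connected for every $l\ge0$.
\end{assumption}

A push-sum step multiplies a vector of values $(\mu_i)$ and a vector of positive weights $(\nu_i)$, with $\sum_i\nu_i=m$, by $D[t]$. It preserves $\frac1m\sum_i\mu_i$, which is a convex combination of the ratios $\mu_i/\nu_i$. Each new ratio is a convex combination of the old ones.

Let $\tau$ be an integer such that any $\tau$ consecutive rounds carry information from every agent to every other agent and at least halve the range of the ratios. The value $\tau=Bm^{mB+2}$ always works. Indeed, $mB$ consecutive rounds contain $m-1$ complete windows, so the product of their matrices has all entries at least $m^{-mB}$. Some $\nu_j$ is at least $1$, and its ratio then enters every new ratio with coefficient at least $m^{-mB-1}$. So these rounds multiply the range by at most $1-m^{-mB-1}$.

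\section{Algorithm and main results}\label{sec3}

\subsection{Distributed dual momentum push-sum algorithm}

The Distributed Dual Momentum Push-Sum algorithm (DDM-PS) moves the price with a velocity that accumulates the constraint residuals. The velocity is not damped. On a nonsmooth function, discretization errors could make it grow steadily. We prevent this by drawing random step lengths and by giving each residual a particular weight between $1/2$ and $2$.

\emph{The weights.} Let $\theta$ be the odd function with $\theta'(x)=\min\{1,(2-4|x|)_+\}$. Thus $\theta(x)=x$ for $|x|\le1/4$, $|\theta|\le3/8$, and $\theta'$ is $4$-Lipschitz. For $0<\kappa\le1/10$, put
$$\pi_0(a)=e^{\theta(\kappa a)-\kappa a}\gamma(a),\qquad\beta_\kappa=\int\pi_0,\qquad\pi_1(a)=\big(\beta_\kappa+\theta(\kappa a)\big)\gamma(a).$$
Jensen's inequality gives $\beta_\kappa\ge1$. So $\pi_0$ and $\pi_1$ are positive and continuous, and they have equal mass. Let $\Phi_\kappa$ be the increasing $C^1$ diffeomorphism of $\R$ defined by
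\begin{equation}\label{Phi}
\int_{-\infty}^{\Phi_\kappa(a)}\pi_1=\int_{-\infty}^a\pi_0 .
\end{equation}
For $\bv,\bg\in\R^p$ with $0<\|\bg\|\le1/10$, define
$$\omega(\bv,\bg)=\frac{\Phi_\kappa(a)-a}{\kappa},\qquad\text{where }\kappa=\|\bg\|,\quad a=\bg^\top\bv/\kappa .$$
For all other $\bg$, set $\omega=1$. Evaluating $\omega$ takes two inner products and the solution of the scalar equation (\ref{Phi}).

\emph{The epochs.} Fix an integer $r\ge2$ and positive integers $h_1,h_2,\dots$. Throughout, $c=20000$, and $C,C_1,C_2$ are sufficiently large constants that depend only on $r$, with $C_1$ and $C_2$ integers. Epoch $k=1,2,\dots$ lasts exactly $C_1k^22^kh_k$ rounds and uses
\begin{equation}\label{par}
N=2^k,\qquad\sigma=N^{-r-2},\qquad\alpha=\frac1{30G\sqrt k},\qquad\delta=\frac{cG\sqrt p\,k}{N}.
\end{equation}

\emph{The averaging routine.} A call $\Avg(\mathbf a_i)$ takes $h_k$ rounds. Its inputs lie in $\R^d$ with $d=p+2$, and shorter inputs are padded with zeros. Each agent first draws a tag, uniform on $[0,1]$, and an independent packet with four independent entries:
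\begin{itemize}
\item a dither $\mathbf o$, uniform on $[0,1]^d$;
\item a standard Gaussian vector in $\R^{2p}$;
\item an exponential variable of mean $1$;
\item a geometric variable on $\{1,2,\dots\}$ of mean $N$.
\end{itemize}
Starting from $\mu_i=\mathbf a_i$ and $\nu_i=1$, it performs one push-sum step per round. In the same message it forwards the largest tag it has seen, the packet of that tag, and the largest $G_j$ it has seen. At the end it returns the point of the lattice $(\sigma/d)(\mathbf o+\mathbb Z^d)$ nearest to $\mu_i/\nu_i$, using the dither of the winning packet.

Every draw in Algorithm \ref{alg} is read from the winning packet of the latest call, so no shared source of randomness is needed. The first call also supplies $G$.

\begin{algorithm}[!htb]
\caption{Epoch $k$ of DDM-PS at agent $i$ (interrupted when its rounds run out)}\label{alg}
\begin{algorithmic}[1]
\State $\lambda=0$; $\eps=N$;
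\State $\bar\bx_i=\bx_i(\lambda)$; $\bar\by=\Avg(A_i\bar\bx_i-\bb_i)$;\label{reset}
\If{$\|\bar\by\|\le N^{-r}$}\label{check}
\State record $(\bar\bx_i,\lambda)$; if $\eps=N^{-r}$, stop; otherwise halve $\eps$ and go to step \ref{reset};
\EndIf
\State $\zeta=-4\delta\,\bar\by/\|\bar\by\|$; $T=\eps/(pk)$; draw Gaussian $(\bz_0,\bv_1)$ and geometric $J$;\label{start}
\For{$n=1,\dots,J$}
\State draw exponential $e_n$; $\bz_n=\bz_{n-1}+e_n\bv_n$; $\lambda_n=\lambda+\alpha T\bz_n$; $\bx_{i,n}=\bx_i(\lambda_n)$;
\If{$n<J$}
\State $\bg_n=\alpha\big(\Avg(A_i\bx_{i,n}-\bb_i)-\zeta\big)$;
\State $\omega_n=\omega(\bv_n,\bg_n)$; $\bv_{n+1}=\bv_n+\omega_n\bg_n$;
\EndIf
\EndFor
\State $W=\sum_{n<J}\omega_n$; $\widehat\bx_i=W^{-1}\sum_{n<J}\omega_n\bx_{i,n}$ (take $\widehat\bx_i=\bar\bx_i$ if $J=1$);
\State $(\widehat\Gamma,\widehat Q,\widehat\by)=\Avg\big(\phi_i(\lambda_J)-\phi_i(\lambda),\ L_i(\widehat\bx_i,\lambda)-\phi_i(\lambda),\ A_i\widehat\bx_i-\bb_i\big)$;
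\State if $\widehat\Gamma\ge\eps/2$, set $\lambda=\lambda_J$ and go to step \ref{reset};\label{ascent}
\If{$\widehat Q\le4000\,\eps$ and $\|\widehat\by-\zeta\|\le\delta$}\label{mix}
\State $(\bar\bx_i,\bar\by)=\big[4\delta\,(\bar\bx_i,\bar\by)+\|\bar\by\|\,(\widehat\bx_i,\widehat\by)\big]\big/\big(4\delta+\|\bar\by\|\big)$;
\EndIf
\State go to step \ref{check}.\label{last}
\end{algorithmic}
\end{algorithm}

We call $\eps$ the \emph{level}, and one pass through steps \ref{start}--\ref{last} a \emph{trial}. A trial \emph{succeeds} if it passes the test in step \ref{ascent} or the test in step \ref{mix}. In the first case it has found a better price. In the second it has found a nearly best response whose residual points against $\bar\by$, and mixing the two reduces the violation.

The output $(\bx_i[t],\lambda_i[t])$ at round $t$ is the last pair recorded in the latest completed epoch, or $(\bx_i(0),0)$ if there is none. Thus $\bx[t]\in\bX$ always.

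The sums defining $\widehat\bx_i$ are updated recursively. Hence an agent stores $O(p)$ numbers and $O(1)$ vectors of length $n_i$, sends $O(p)$ numbers per round, and minimizes its Lagrangian once per call of $\Avg$.

\medskip\noindent{\bf Remark 1.} i) The velocity update comes from sampling. Velocity-jump processes with a prescribed Gibbs measure include the bouncy particle sampler \cite{bps} and the processes of \cite{mrz}, which interpolate between that sampler and Hamiltonian dynamics. Accelerated mixing of such samplers for convex potentials is studied in \cite{luwang}. Our map (\ref{Phi}) satisfies a truncated form of their invariance condition. We use no mixing estimate; Lemma \ref{lem2} takes its place.

ii) Optimizing at a temperature $T$ of order $\eps/p$ is the idea of simulated annealing \cite{kalai}. For smooth functions, exponential step lengths and random integration times were used for acceleration in \cite{even} and \cite{fu}.

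iii) The outer loop is an $\eps$-descent scheme \cite{bertsekas}, and the mixing step is modeled on von Neumann's algorithm \cite{epelman}. Several push-sum rounds per update are also used in \cite{aybat}. Growth of the dual function was exploited with smoothing in \cite{wei}. That Alexandrov's theorem makes quadratic growth generic is well known; see \cite{dil}.

\subsection{Main results}

The first theorem is a finite-time bound in terms of the second difference $M$, evaluated at
$$s_k=12c\,\delta=12c^2G\sqrt p\;k\,2^{-k}.$$

\begin{theorem}\label{th1}
Let Assumptions \ref{A1}--\ref{A3} hold. Suppose that $h_k\ge C_2\tau k$, $2^k\ge4H$ and $s_k\le\varrho$. Then, with probability at least $1-2^{-rk}$, epoch $k$ returns a point $\bx\in\bX$ and a common price $\lambda$ such that
\begin{align*}
|f(\bx)-f^*|+\Delta(\lambda)&\le2c\,\big[M(s_k)+(1+\|\lambda^*\|)\,2^{-rk}\big],\\
\|\by(\bx)\|&\le2\cdot2^{-rk}.
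\end{align*}
\end{theorem}

The next two theorems improve Theorems 2 and 3 of \cite{gu}. They use $h_k=k^2$, which requires no knowledge of the network. Here $t$ counts all communication rounds, and
$$\mathcal E[t]=|F(\bx[t])-F^*|+\max_j\Big\{F^*-\sum_i\phi_i(\lambda_j[t])\Big\}.$$

\begin{theorem}\label{th2} (Convergence rate)
Let Assumptions \ref{A1}--\ref{A3} hold and let $h_k=k^2$. Almost surely, the following bounds hold for all sufficiently large $t$.

(i) (every demand) $\displaystyle\mathcal E[t]\le C\,\frac{mHG}{\varrho}\,\frac{\sqrt p\,\ln^5t}{t}$.

(ii) (almost every demand) If $M(s)\le Ks^2$ for some $K>0$ and all small $s$, then
$$\mathcal E[t]\le C\,mKG^2\,\frac{p\ln^{10}t}{t^2}.$$
For any fixed $f_i$, $\bX_i$ and $A_i$, Assumption \ref{A2} and this condition hold for almost every demand in $\mathcal B=\sum_iA_i\bX_i$, with respect to Lebesgue measure on the affine hull of $\mathcal B$.

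(iii) If $V$ is affine near $0$ in $\Y$, then $\mathcal E[t]\le Cm(1+\|\lambda^*\|)(\ln^4t/t)^r$.
\end{theorem}

\begin{theorem}\label{th3} (Constraint violations)
Let Assumptions \ref{A1}--\ref{A3} hold and let $h_k=k^2$. Almost surely, for all sufficiently large $t$,
$$\Big\|\sum_{i=1}^m(A_i\bx_i[t]-\bb_i)\Big\|\le Cm\Big(\frac{\ln^4t}{t}\Big)^r .$$
\end{theorem}

\noindent{\bf Remark 2.} i) In Theorems \ref{th2} and \ref{th3}, the network affects only the time from which the bounds hold. For $h_k=k^2$, our estimate of this time is exponential in $\tau$. If $\tau$ is known, the choice $h_k=C_2\tau k$ meets the first condition of Theorem \ref{th1} in every epoch and gives $s_k\le CG\sqrt p\,\tau\ln^4t/t$.

ii) If the bounds $G_i$ are unavailable, the agents may use $G=k$ in epoch $k$. This is a valid bound for large $k$, and it costs one more logarithm in $s_k$.

iii) The improvement over \cite{gu} has a price. The method is randomized, its constants are large, and its bounds depend on $p$. Also, the worst-case bound in Theorem \ref{th2}(i) does not improve on \cite{aybat} when proximal maps are available.

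\medskip
The dependence on $p$ is necessary. The last theorem adapts the sparsity argument for conditional gradient methods \cite{jaggi}.

\begin{theorem}\label{th4} (Dependence on $p$)
Let $a\in\{1,2\}$, $n\ge1$ and $p=2n$. There is an instance of (\ref{P}) with $m=1$, $G=H=3$, $\varrho=1$, $\lambda^*=0$ and $M(s)\le2s^a$ for $s\le1$, together with a choice of minimizers $\bx(\lambda)$, such that every convex combination $\bx$ of $n$ minimizers satisfies
$$\|\by(\bx)\|\ge\frac{\sqrt p}{12n}\qquad\text{or}\qquad f(\bx)-f^*\ge\Big(\frac{\sqrt p}{12n}\Big)^a .$$
\end{theorem}

Take $n=C_1k^22^k$, the number of minimizations allowed in epoch $k$, and let $k\to\infty$. Then Theorem \ref{th1} cannot hold with a smaller power of $p$ in $s_k$ for any method that averages that many minimizers, whatever its memory.

\section{Proof of main results}\label{sec4}

We begin with the weights. Part (ii) of the first lemma says that a velocity update can create energy only by moving the velocity to places of lower probability density.

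\begin{lemma}\label{lem1}
Let $k\ge1$, fix $\bg$ with $\|\bg\|\le1/(10\sqrt k)$, and put $\bv^+=\bv+\omega(\bv,\bg)\bg$.

(i) For every $\bv$, we have $1/2\le\omega(\bv,\bg)\le2$.

(ii) If $\bv$ is random with density $\rho$ and $\E\|\bv\|<\infty$, then
$$\E\ln\frac{\rho(\bv^+)}{\rho(\bv)}\le2^{-k}+\E\Big[\bg^\top\bv-\frac{\|\bv^+\|^2-\|\bv\|^2}2\Big].$$
The positive part of the logarithm has mean at most $2+\E\|\bv\|$.
\end{lemma}
{\bf Proof.} The case $\bg=0$ is trivial, so let $\kappa=\|\bg\|>0$. We have $\theta(x)\le x$ for $x\ge-1/4$, and $\theta(x)\le0$ otherwise. The Gaussian tail bound therefore gives
\begin{equation}\label{beta}
\beta_\kappa-1\le\int_{-\infty}^{-1/(4\kappa)}e^{-\kappa a}\gamma(a)\,da\le\exp\Big(\frac14-\frac1{32\kappa^2}\Big)\le8^{-k}.
\end{equation}
In particular, $\beta_\kappa+\theta$ takes values in $[5/8,3/2]$.

(i) For $b>0$, write $x=\kappa a$ and $x'=x+b\kappa^2$. Then
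$$\frac1\kappa\,\frac{d}{da}\ln\frac{\pi_1(a+b\kappa)}{\pi_0(a)}=\Big[1-\theta'(x')+\frac{\theta'(x')}{\beta_\kappa+\theta(x')}\Big]+\big[\theta'(x')-\theta'(x)\big]-b .$$
The first bracket lies in $[2/3,8/5]$. The second has absolute value at most $4b\kappa^2\le b/25$. So the ratio is increasing for $b=1/2$ and decreasing for $b=2$.

The two densities have equal mass, so a monotone ratio orders their distribution functions:
$$\int_{-\infty}^{a+\kappa/2}\pi_1\le\int_{-\infty}^a\pi_0\le\int_{-\infty}^{a+2\kappa}\pi_1 .$$
By (\ref{Phi}), $\kappa/2\le\Phi_\kappa(a)-a\le2\kappa$.

(ii) The map $\bv\mapsto\bv^+$ replaces the coordinate $a=\bg^\top\bv/\kappa$ by $\Phi_\kappa(a)$ and fixes the orthogonal coordinates. It is a diffeomorphism with Jacobian $\Phi_\kappa'(a)$. Put $w(\bv)=\beta_\kappa+\theta(\bg^\top\bv)$. Differentiating (\ref{Phi}) gives
$$\ln\big[\Phi_\kappa'(a)\,w(\bv^+)\big]=\theta(\bg^\top\bv)-\bg^\top\bv+\frac{\|\bv^+\|^2-\|\bv\|^2}2 .$$
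Let $S=\rho(\bv^+)w(\bv^+)\Phi'_\kappa(a)/\rho(\bv)$. Since $\ln S\le S-1$,
$$\ln\frac{\rho(\bv^+)}{\rho(\bv)}\le S-1-\theta(\bg^\top\bv)+\bg^\top\bv-\frac{\|\bv^+\|^2-\|\bv\|^2}2 .$$
A change of variables shows that $\E S\le\int w\rho=\beta_\kappa+\E\,\theta(\bg^\top\bv)$. Taking expectations and using (\ref{beta}) proves the inequality.

By (i), the right-hand side of the last display is at most $S+\|\bv\|$. Since $\E S\le3/2$, the final claim follows. \qed

\medskip
The next lemma is the key estimate. After about $N$ undamped steps, the kinetic energy exceeds the gain in the objective by only $O(p\ln N)$. Summing the squared increments, as in the usual subgradient analysis, would give a term that is nearly linear in $N$.

\begin{lemma}\label{lem2}
Let $k\ge3$ and $N=2^k$. Let $U:\R^p\to\R$ be Lipschitz with $U(0)=0$, and set $\nabla U=0$ where $U$ is not differentiable. Take the following independent variables: a standard Gaussian $(\bz_0,\bv_1)$, a geometric $J$ of mean $N$, exponential variables $e_n$ of mean $1$, and identically distributed vectors $\xi_n$ of mean zero. Suppose that $\sup\|\nabla U\|+\|\xi_n\|\le1/(10\sqrt k)$. For all $n\ge1$, define
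$$\bz_n=\bz_{n-1}+e_n\bv_n,\qquad\bg_n=\nabla U(\bz_n)+\xi_n,\qquad\bv_{n+1}=\bv_n+\omega(\bv_n,\bg_n)\bg_n .$$
Then
\begin{equation}\label{energy}
\E\|\bv_J\|^2\le2\,\E\,U(\bz_J)_++10pk .
\end{equation}
Moreover,
\begin{equation}\label{aux}
\E\,\bv_J^\top\bz_J\ge-\frac p{2N},\qquad\E\|\bz_J\|\le6\sqrt p\,N^2 .
\end{equation}
\end{lemma}
{\bf Proof.} Put $q=1/N$ and
$$Y_0=(\bz_0,\bv_1),\quad Y=(\bz_{J-1},\bv_J),\quad Z=(\bz_J,\bv_J),\quad Z^+=(\bz_J,\bv_{J+1}).$$
Since $J$ is geometric,
\begin{equation}\label{law}
\mathrm{Law}(Y)=q\,\mathrm{Law}(Y_0)+(1-q)\,\mathrm{Law}(Z^+).
\end{equation}
Given $e_n$ and $\xi_n$, each step is a shear followed by a diffeomorphism in $\bv$ for each fixed $\bz$. Hence all four vectors have densities. Let $\widetilde\rho$ and $\rho$ be the densities of $Y$ and $Z$.

\emph{Step 1: moments.} Lemma \ref{lem1}(i) gives $\|\bv_{n+1}-\bv_n\|\le1/5$. By Minkowski's inequality, $(\E\|\bv_n\|^2)^{1/2}\le n\sqrt p$ and $(\E\|\bz_n\|^2)^{1/2}\le3n^2\sqrt p$. Since $\E J^2\le2N^2$ and $\E J^4\le24N^4$, we obtain the second bound in (\ref{aux}) and
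\begin{equation}\label{mom}
\E\|Z\|^2\le240\,pN^4 .
\end{equation}

\emph{Step 2: integration by parts.} For a locally Lipschitz function $\psi$ whose derivative has polynomial growth, $\E\,\psi'(e_n)=\E\,\psi(e_n)-\psi(0)$. Let $\chi$ be $U$ or $\|\cdot\|^2/2$. Apply this identity to $\psi(x)=\chi(\bz_{J-1}+x\bv_J)$, conditionally on $Y$, and then use (\ref{law}):
\begin{equation}\label{ibp}
\E\,\nabla\chi(\bz_J)^\top\bv_J=\E[\chi(\bz_J)-\chi(\bz_{J-1})]=q\,\E[\chi(\bz_J)-\chi(\bz_0)].
\end{equation}
The choice $\chi=\|\cdot\|^2/2$ gives the first bound in (\ref{aux}).

\emph{Step 3: $\rho(Y)$ and $\rho(Z)$ have the same law.} Since $e_J$ is independent of $Y$, we may take
$$\rho(\bz,\bv)=\int_0^\infty e^{-x}\,\widetilde\rho(\bz-x\bv,\bv)\,dx .$$
Fix $\bv\ne0$ and restrict both densities to a line $x\mapsto(\bz+x\bv,\bv)$. On almost every such line, $\widetilde\rho$ is integrable. Then $\rho$ is absolutely continuous, tends to $0$ at both ends, and satisfies $\rho'=\widetilde\rho-\rho$. For every bounded continuous $\psi$ on $[0,\infty)$, it follows that
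$$\int(\widetilde\rho-\rho)\,\psi(\rho)\,dx=\int\rho'\,\psi(\rho)\,dx=0 .$$
Integrating over the lines and over $\bv$ gives $\E\,\psi(\rho(Y))=\E\,\psi(\rho(Z))$.

\emph{Step 4: the entropy balance.} Using an independent coin, let $Y'=Y_0$ with probability $q$, and $Y'=Z^+$ otherwise. By (\ref{law}) and Step 3, $\ln\rho(Y')$ and $\ln\rho(Z)$ have the same law. In particular, both are finite almost surely.

Their difference has an integrable positive part. When $Y'=Z^+$, this follows from Lemma \ref{lem1}(ii), applied conditionally on $(\bz_J,\xi_J)$. Indeed, under this conditioning $\bg_J$ is fixed and $\bv_J$ has density proportional to $\rho(\bz_J,\cdot)$. When $Y'=Y_0$, use that $\E\rho(Y_0)<\infty$, because $Y_0$ has a bounded density, and that $\E(-\ln\rho(Z))_+<\infty$, because of (\ref{mom}).

Truncate both logarithms to $[-R,R]$. The truncated difference has mean zero and is at most the positive part of the original difference. Letting $R\to\infty$, the reverse Fatou lemma gives
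\begin{equation}\label{bal}
0\le(1-q)\,\E\ln\frac{\rho(Z^+)}{\rho(Z)}+q\,\E\ln\frac{\rho(Y_0)}{\rho(Z)} .
\end{equation}

We bound the two terms separately. Gibbs' inequality gives $\E\ln\rho(Y_0)\le-p\ln(2\pi e)$. The Gaussian law maximizes entropy for a given second moment, so (\ref{mom}) gives $-\E\ln\rho(Z)\le p\ln(2\pi e\cdot120N^4)$. Thus the second expectation in (\ref{bal}) is at most $p\ln(120N^4)$.

For the first expectation, use Lemma \ref{lem1}(ii) with the same conditioning. Since $\xi_J$ has mean zero and is independent of $Z$, identity (\ref{ibp}) yields
$$\E\ln\frac{\rho(Z^+)}{\rho(Z)}\le q+q\,\E[U(\bz_J)-U(\bz_0)]-\tfrac12\E\big[\|\bv_{J+1}\|^2-\|\bv_J\|^2\big].$$
By (\ref{law}),
$$(1-q)\,\E\big[\|\bv_{J+1}\|^2-\|\bv_J\|^2\big]=q\,\big(\E\|\bv_J\|^2-p\big).$$
Substitute these relations into (\ref{bal}) and divide by $q$. With $\E|U(\bz_0)|\le\sqrt p/10$, we get
$$\tfrac12\E\|\bv_J\|^2\le\E\,U(\bz_J)_++\frac p2+1+\frac{\sqrt p}{10}+p\ln(120N^4).$$
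The last four terms sum to at most $p(6.4+2.8k)\le5pk$. This proves (\ref{energy}). \qed

\medskip
We now turn to Algorithm \ref{alg}. Fix $k$ as in Theorem \ref{th1}, and write $s=s_k$ and $M=M(s)$. From $s\le\varrho\le G$ we get $4\delta\le G$, $k\ge3$ and $p\le N^2$. By (\ref{lip}), $M\le4H\le N$.

Define the \emph{ideal run} as follows. All agents use the true $G$ and the packet with the largest tag, $\Avg$ rounds the exact mean of its inputs, and there is no time limit. Because of the dither, the rounding error is uniform on a cube centered at $0$ and independent of the past. Its norm is at most $\sigma$. Since $\eps\ge N^{-r}$ throughout, $\sigma\le\eps/64$. The next two lemmas concern the ideal run.

\begin{lemma}\label{lem3}
For all $\lambda,\lambda'\in\R^p$ and all $\bu\in\Y$ with $\|\bu\|\le s$,
\begin{equation}\label{growth}
\bu^\top(\lambda-\lambda')\le M+\Delta(\lambda)+\Delta(\lambda').
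\end{equation}
Every pair $(\bar\bx,\lambda)$ recorded at level $\eps$ satisfies
\begin{equation}\label{rec}
\begin{gathered}
\|\by(\bar\bx)\|\le2N^{-r},\qquad\Delta(\lambda)\le8002\,\eps+M,\\
|f(\bar\bx)-f^*|\le4001\,\eps+M/2+2\|\lambda^*\|N^{-r}.
\end{gathered}
\end{equation}
\end{lemma}
{\bf Proof.} By the definitions, $\varphi(\lambda)\le V(-\bu)-\lambda^\top\bu$ and $\varphi(\lambda')\le V(\bu)+\lambda'^\top\bu$. Adding these and using $V(0)=f^*$ gives (\ref{growth}).

At every visit to step \ref{check},
\begin{equation}\label{inv}
\|\bar\by-\by(\bar\bx)\|\le\sigma,\qquad Q(\bar\bx,\lambda)\le4001\,\eps .
\end{equation}
Indeed, these bounds hold after step \ref{reset}, which follows every change of $\lambda$ or $\eps$. They hold for each pair $(\widehat\bx,\widehat\by)$ accepted in step \ref{mix}, and they are preserved by convex combinations.

At a recording, $\by=\by(\bar\bx)$ therefore has norm at most $2N^{-r}\le s/2$. Apply (\ref{growth}) to $\bu=2\by$ and the pair $(\lambda^*,\lambda)$:
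\begin{align*}
0\le f(\bar\bx)+\lambda^{*\top}\by-f^*&=Q(\bar\bx,\lambda)-\Delta(\lambda)+(\lambda^*-\lambda)^\top\by\\
&\le4001\,\eps+\tfrac12M-\tfrac12\Delta(\lambda).
\end{align*}
The other two bounds in (\ref{rec}) follow. \qed

\begin{lemma}\label{lem4}
Suppose that a trial starts with $M\le\eps$ and $\Delta(\lambda)\le c\,\eps$. Conditionally on the past, it succeeds with probability at least $1/c$.
\end{lemma}
{\bf Proof.} Let $\Gamma=\varphi(\lambda_J)-\varphi(\lambda)$, so that $\Gamma\le c\,\eps$. If $\Gamma\ge\eps$, the test in step \ref{ascent} is passed. We may therefore assume that $\Prb(\Gamma\ge\eps)<1/c$, which gives $\E\Gamma_+\le2\eps$.

The trial is an initial segment of the process in Lemma \ref{lem2}, with
$$U(\bz)=\frac{\varphi(\lambda+\alpha T\bz)-\varphi(\lambda)}T-\alpha\,\zeta^\top\bz$$
and with $\xi_n$ equal to $\alpha$ times the rounding error. To see this, write $\bx^n=(\bx_{i,n})_i$. By induction, $\bz_n$ has a density, so $\nabla U(\bz_n)=\alpha(\by(\bx^n)-\zeta)$ almost surely, however ties between minimizers are broken. Also $\sup\|\nabla U\|+\|\xi_n\|\le\alpha(2G+\sigma)\le1/(10\sqrt k)$.

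\emph{Step 1: the velocity.} Write $\zeta=\zeta'+\zeta''$ with $\zeta'\in\Y$ and $\zeta''\perp\Y$. By (\ref{inv}) and $\|\bar\by\|>N^{-r}$, we have $\|\zeta''\|\le4\delta\sigma N^r\le GN^{-2}$. The vector $\bu=3c\,\zeta'$ has norm at most $s$, so (\ref{growth}) gives
$$\zeta'^\top(\lambda-\lambda_J)\le\frac{M+2\Delta(\lambda)-\Gamma}{3c}\le\eps-\frac\Gamma{3c}.$$
Since $TU(\bz_J)=\Gamma+\zeta^\top(\lambda-\lambda_J)$, it follows that
$$U(\bz_J)_+\le\frac{\Gamma_++\eps}T+\alpha GN^{-2}\|\bz_J\| .$$
Now (\ref{aux}) and (\ref{energy}) yield
\begin{equation}\label{vel}
\E\,U(\bz_J)_+\le4pk,\qquad\E\|\bv_J\|^2\le18pk .
\end{equation}

\emph{Step 2: the residual.} The velocity updates telescope, so
$$W\big(\by(\widehat\bx)-\zeta\big)=\frac1\alpha\Big(\bv_J-\bv_1-\sum_{n<J}\omega_n\xi_n\Big).$$
Using (\ref{vel}) and $k\ge3$, we obtain
\begin{equation}\label{res}
\E\big[W\|\by(\widehat\bx)-\zeta\|\big]\le\frac{\sqrt{18pk}+\sqrt p}\alpha+2N\sigma\le150\,G\sqrt p\,k .
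\end{equation}

\emph{Step 3: the Lagrangian excess.} Since $\bx^n$ minimizes the Lagrangian at $\lambda_n$,
$$Q(\bx^n,\lambda)=T\big[U(\bz_n)-\nabla U(\bz_n)^\top\bz_n\big].$$
Summation by parts gives
$$\sum_{n<J}\omega_n\bg_n^\top\bz_n=\sum_{n<J}(\bv_{n+1}-\bv_n)^\top\bz_n=\bv_J^\top\bz_J-\bv_1^\top\bz_0-\sum_{n\le J}e_n\|\bv_n\|^2 .$$
By the convexity of $Q(\cdot,\lambda)$ and Lemma \ref{lem1}(i), therefore,
$$\frac{W\,Q(\widehat\bx,\lambda)}T\le\sum_{n\le J}\Big(2U(\bz_n)_++2\alpha\sigma\|\bz_n\|+e_n\|\bv_n\|^2\Big)+\bv_1^\top\bz_0-\bv_J^\top\bz_J .$$
We have $\Prb(J\ge n)=N\,\Prb(J=n)$, and $J$ is independent of the process. So the mean of the sum is $N$ times the mean of its $J$th term. Also, $e_J$ is independent of $\bv_J$, and $\E\,\bv_1^\top\bz_0=0$. With (\ref{aux}) and (\ref{vel}), this gives
\begin{equation}\label{exc}
\E\big[W\,Q(\widehat\bx,\lambda)\big]\le T\Big[N\big(8pk+\sqrt p+18pk\big)+\frac p{2N}\Big]\le28N\eps .
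\end{equation}

\emph{Step 4: the test.} We have $W\ge(J-1)/2$, so $\Prb(W\ge N/16)\ge(1-1/N)^{N/8}\ge7/8$. Apply Markov's inequality, with factor $8$, to the nonnegative variables in (\ref{res}) and (\ref{exc}). With probability at least $5/8$,
$$\|\by(\widehat\bx)-\zeta\|\le19200\,\frac{G\sqrt p\,k}N,\qquad Q(\widehat\bx,\lambda)\le3584\,\eps .$$
On this event, the conditions of step \ref{mix} hold even after a rounding error of size $\sigma$. \qed

\medskip
We can now prove the main results.

\medskip\noindent{\bf Proof of Theorem \ref{th1}}: In this proof, implied constants depend only on $r$. We first study the ideal run. Call a level \emph{regular} if $\eps\ge M$.

The first level is regular, and it starts with $\Delta(0)\le2H\le\eps$. Every later regular level $\eps$ starts from a price recorded at level $2\eps$. By (\ref{rec}), that price has $\Delta(\lambda)\le16004\,\eps+M\le c\,\eps$. Each price change in step \ref{ascent} lowers $\Delta$ by at least $\eps/2-\sigma\ge\eps/4$. Hence Lemma \ref{lem4} applies to every trial at a regular level, and such a level has at most $4c$ price changes.

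Since $4\delta\bar\by+\|\bar\by\|\zeta=0$, a mixing step replaces $\bar\by$ by a vector of norm
$$\frac{\|\bar\by\|\,\|\widehat\by-\zeta\|}{4\delta+\|\bar\by\|}\le\frac{\|\bar\by\|}4 .$$
After step \ref{reset} we have $\|\bar\by\|\le2G\le N$. So there are at most $(r+1)k$ mixing steps before the next visit to step \ref{reset}. There are at most $(r+1)k+1$ levels. Altogether, $O(k^2)$ successful trials complete all regular levels.

By Lemma \ref{lem4} and the Chernoff bound, this happens within $I=\lceil Ck^2\rceil$ trials, except with probability $N^{-r}/4$. A trial makes $J$ calls of $\Avg$. The sum of $I$ independent copies of $J$ exceeds $2IN$ with probability at most $e^{-I/4}\le N^{-r}/4$. Step \ref{reset} adds $O(k)$ calls. Thus, with probability at least $1-N^{-r}/2$, all regular levels are completed within $C_1k^2N$ calls.

On this event, the last pair recorded within that many calls has level $\eps\le\max\{2M,N^{-r}\}$. Substituting this in (\ref{rec}) gives both bounds of the theorem for the ideal run.

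It remains to compare the actual run with the ideal run, using the same tags and packets. Since $h_k\ge\tau$, all agents obtain $G$ and the winning packet in every call. The first $C_1k^2N$ winning packets contain $N^{O(1)}$ scalar Gaussian and exponential variables. By Markov's inequality, all of them have absolute value at most $N^{O(1)}$, except with probability $N^{-r}/4$. In that case all velocities, prices and inputs of $\Avg$ in these calls of the ideal run have norm at most $N^{O(1)}$.

Suppose the two runs agree before a call with such inputs. At the end of the call, each push-sum ratio differs from the exact mean by at most $\eta=N^{O(1)}2^{-\lfloor h_k/\tau\rfloor}$ in every coordinate. All agents then return the ideal value, unless some coordinate of the mean is within $\eta$ of a rounding boundary. The dither is independent of the mean, so this has conditional probability at most $2d^2\eta/\sigma$.

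The sum of these probabilities over the epoch is $N^{O(1)}2^{-C_2k}$. It is at most $N^{-r}/4$ when $C_2$ is large enough. Adding the four failure probabilities completes the proof. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th2}}: For $h_k=k^2$, the conditions of Theorem \ref{th1} hold for all large $k$. By the Borel--Cantelli lemma, almost surely its conclusions hold for all large $k$. If $k$ is the latest epoch completed at round $t$, then $2^k\le t\le Ck^42^k$. Hence
\begin{equation}\label{time}
2^{-k}\le C\,\frac{\ln^4t}t,\qquad s_k\le CG\sqrt p\;\frac{\ln^5t}t .
\end{equation}

Multiply the first bound of Theorem \ref{th1} by $m$. Parts (i), (ii) and (iii) follow from (\ref{lip}), from $M(s)\le Ks^2$, and from $M(s)=0$ for small $s$, respectively. In (i) and (ii), the term with $2^{-rk}=O(\ln^8t/t^2)$ is of smaller order.

For the last claim in (ii), let $P(\bb)$ be the optimal value of (\ref{P}) as a function of the demand. It is convex and finite on $\mathcal B$. Assumption \ref{A2} holds exactly when $\bb$ lies in the relative interior of $\mathcal B$, which has full measure in $\mathcal B$. For such $\bb$, the space $\Y$ is parallel to the affine hull of $\mathcal B$, and $V(\bu)=P(\bb+m\bu)/m$.

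Alexandrov's theorem \cite[Section 6.4]{evans} states that a finite convex function on an open convex set has a second-order Taylor expansion at almost every point. At such a point $\bb$, the linear terms cancel in (\ref{M}), and $M(s)=O(s^2)$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th3}}: On the same event of probability one, multiply the second bound of Theorem \ref{th1} by $m$ and use (\ref{time}). \qed

\medskip\noindent{\bf Proof of Theorem \ref{th4}}: Take $\bx=(\bu,\bw)\in\R^p\times\R^p$ and
$$\bX=\{\|\bu\|_1\le1,\ \|\bw\|\le1\},\qquad f(\bx)=\|\bw\|^a,\qquad\by(\bx)=\bu+\bw-\frac{\mathbf 1}{2p}.$$
The point $(\mathbf 1/(2p),0)$ is interior, feasible and optimal. So $f^*=0$, and $\lambda^*=0$ is a multiplier. Varying only $\bw$ shows that $\varrho=1$ is admissible and that $M(s)\le2s^a$ for $s\le1$.

The Lagrangian is linear in $\bu$, so its minimizer can always be chosen with $\bu$ a signed coordinate vector. In a convex combination of $n=p/2$ such minimizers, at least $p/2$ coordinates of $\bu$ vanish. Therefore
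$$\|\by(\bx)\|+\|\bw\|\ge\Big\|\bu-\frac{\mathbf 1}{2p}\Big\|\ge\frac1{\sqrt{8p}}\ge\frac{\sqrt p}{6n}.$$
One of the two terms on the left is at least $\sqrt p/(12n)$. \qed

\section{An example: economic dispatch}\label{sec5}

We illustrate the results on a multi-period form of the dispatch problem in \cite{gu}. The discussion is analytical, and no simulations are reported. Generator $i$ chooses a schedule $\bx_i\in\R^p$ for $p$ periods. The polytope $\bX_i$ encodes its capacity and ramping limits, and the coupling constraint is $\sum_i\bx_i=\bb$. We take $\bb$ in the relative interior of $\mathcal B$.

Suppose first that some generator $j$ has cost $a_j\|\bx_j\|^2$ plus an affine term, with $a_j>0$, and that its schedule in some optimal solution is interior to $\bX_j$. Shifting this schedule by $\pm m\bu$ gives $M(s)\le2ma_js^2$ for small $s$. Theorem \ref{th2}(ii) then gives the rate $\widetilde O(p/t^2)$, whatever the convex costs of the other generators are.

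Suppose instead that all costs are convex and piecewise linear. Then the optimal value is piecewise linear in $\bb$. Outside finitely many lower-dimensional sets of demands, Theorem \ref{th2}(iii) gives the rate $\widetilde O(t^{-r})$. At the exceptional demands, Theorem \ref{th2}(i) still gives $\widetilde O(\sqrt p/t)$. The agents need not know which case occurs.

\section{Conclusions}\label{sec6}

A dual momentum method was proposed for convex problems with coupling equalities over time-varying directed graphs. With local Lagrangian minimization and with linear memory and message size, it improves the objective rate of \cite{gu} from $\widetilde O(1/\sqrt t)$ to $\widetilde O(\sqrt p/t)$, and to $\widetilde O(p/t^2)$ for almost every demand. Its constraint violation decays at any prescribed polynomial rate. We have not shown that the powers of $t$ are optimal for linear memory, and we have not analyzed finite-precision arithmetic.

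\end{document}
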